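# Direct Feedback Propagation at Finite Timescale Separation: Exact Alignment in Linear Networks and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback propagation (DFP) trains a network through feedback matrices that learn to follow the chain of transposed forward weights. Its existing guarantee assumes bounded weights, and gives zero tracking error only as the ratio $\varphi$ of forward to feedback learning rates tends to zero. We study full-batch, continuous-time DFP with squared error and orthogonality loss, in bias-free fully-connected networks of depth $L$. For linear networks we remove both restrictions. For every initialization there is a positive threshold on $\varphi$ below which the tracking error tends to zero and the weights converge to a critical point of the training objective. On bounded trajectories the condition $\varphi\Gamma<5.75/L^2$ suffices, where $\Gamma$ bounds the coupling between two layers. At no depth can $5.75$ be replaced by $\pi^2$. For nonlinear networks and small $\varphi$, we remove the boundedness assumption for bounded activations with bounded derivative at every depth, and for ReLU and leaky ReLU when $L\le5$. For ReLU it cannot be removed at any $L\ge6$.

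## 1 Introduction

Backpropagation (BP) sends the output error through the layers one at a time (Rumelhart et al., 1986). Direct feedback alignment (DFA) sends it to all layers at once through fixed random matrices, at the price of a less accurate learning signal (Nøkland, 2016).

Direct feedback propagation (DFP), introduced by Casnici et al. (2026), learns these matrices with a local rule whose equilibrium is the linear BP mapping. Their Theorem 1 states that, if the weights and updates remain bounded, the tracking error vanishes in the limit of infinite time followed by the limit $\varphi\to0$. Training, however, uses a fixed $\varphi>0$, for which their proof leaves an error of order $\varphi$. The theorem also leaves open whether the weights are in fact bounded, whether they converge, and how much separation a given depth requires.

In this work, we address these questions by analyzing the forward and feedback dynamics together. Feedback lag is produced by the motion of the forward weights, and in a linear network that same motion dissipates the objective. Comparing the two effects gives an explicit threshold. We make the following contributions:

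- For bounded trajectories of linear networks, we prove exact alignment and convergence of all weights at finite $\varphi$, both for the flow and for the parallel full-batch algorithm (Section 3, Appendix A.1).
- For the linear flow with orthogonality loss and small enough $\varphi$, we prove boundedness from every initialization (Section 4.1, Appendix A.2).
- We show that the threshold for the flow is optimal at depth two, and optimal within a factor $1.72$ at every depth (Section 4.2, Appendix A.3).
- For the nonlinear flow with orthogonality loss and small $\varphi$, we prove boundedness for activations such as tanh at every depth and for (leaky) ReLU up to depth five. We give a ReLU counterexample at every larger depth (Section 4.3, Appendix A.4).

## 2 Background and Related Works

### 2.1 Backpropagation

Consider a network of depth $L\ge2$ with weights $\Theta_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$, $0\le\ell<L$, and no biases. Its pre-activations are $\hat x_{\ell+1}=\Theta_\ell x_\ell$, its hidden activities are $x_\ell=\sigma(\hat x_\ell)$, and its output is $x_L=\hat x_L$. Let $\mathbb E$ denote the average over a finite dataset, and let $\delta=x_L-y$. With orthogonality coefficient $\lambda\ge0$, BP descends

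$$F=\mathcal L+\lambda\mathcal L_\perp,\qquad \mathcal L=\tfrac12\mathbb E\|\delta\|^2,\qquad \mathcal L_\perp=\sum_\ell\|\Theta_\ell^\top\Theta_\ell-I\|_F^2 .$$

We write

$$P_\ell=\Theta_{\ell-1}\cdots\Theta_0,\quad W=P_L,\quad \Psi^\star_\ell=\Theta_\ell^\top\cdots\Theta_{L-1}^\top,\quad G=\mathbb E[\delta x_0^\top],\quad \Sigma=\mathbb E[x_0x_0^\top],$$

with empty products equal to $I$. In the *linear regime*, $\sigma$ is the identity and $\nabla_{\Theta_\ell}\mathcal L=\Psi^\star_{\ell+1}GP_\ell^\top$.

### 2.2 Direct Feedback Propagation

DFP maintains feedback matrices $\Psi_1,\dots,\Psi_{L-1}$, with $\Psi_L=I$. Let $\varphi=\eta_\Theta/\eta_\Psi$ be the ratio of the learning rates. Measuring time in units of $1/\eta_\Theta$, the dynamics are

$$
\begin{aligned}
\varphi\dot\Psi_\ell&=\Theta_\ell^\top\Psi_{\ell+1}-\Psi_\ell,\\
\dot\Theta_\ell&=-\mathbb E\big[(\sigma'(\hat x_{\ell+1})\odot\Psi_{\ell+1}\delta)\,x_\ell^\top\big]-4\lambda\Theta_\ell(\Theta_\ell^\top\Theta_\ell-I),
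\end{aligned}\tag{1}
$$

where the factor $\sigma'$ is omitted at the output layer. For (leaky) ReLU, a solution is a locally absolutely continuous curve satisfying Equation 1 almost everywhere, with any values in $[0,1]$ allowed for $\sigma'(0)$.

The tracking error is $\mathcal E_\ell=\Psi_\ell-\Psi^\star_\ell$. An *exact initialization*, as used in the classification experiments of Casnici et al. (2026), has $\mathcal E_\ell(0)=0$ and forward matrices with orthonormal rows or columns.

### 2.3 Related Work

The closest result is Theorem 1 of Casnici et al. (2026), whose underlying estimate we recall as Lemma 1. For fixed feedback, convergence and alignment have been studied by Girotti et al. (2021) and Refinetti et al. (2021). Convergence results for other approximate gradients assume accurate tracking (Czarnecki et al., 2017) or use diminishing step sizes (Huo et al., 2018). Instabilities are known for the weight mirror rule (Kunin et al., 2020) and for training with propagation delays (Holanda & Cunha, 2026).

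Finite separation thresholds obtained from composite Lyapunov functions are classical (Saberi & Khalil, 1984). Hauswirth et al. (2021) derive such thresholds for gradient flows coupled to a stable system, and Carnevale et al. (2026) for contractive or averaged iterations. We follow this general strategy, using storage functions in the sense of Willems (1972). Our additions are a storage function that captures the correct dependence on depth, the matching counterexamples, and the boundedness results. We also use the Łojasiewicz finite-length argument (Absil et al., 2005), approximate balancedness (Arora et al., 2019), and the stable manifold argument of Lee et al. (2016).

## 3 Methodology

In the linear regime, Equation 1 is a perturbed gradient flow:

$$\dot\Theta_\ell=-\nabla_{\Theta_\ell}F-\xi_\ell,\qquad \xi_\ell=\mathcal E_{\ell+1}GP_\ell^\top .\tag{2}$$

For every activation, the tracking errors obey

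$$\varphi\dot{\mathcal E}_\ell+\mathcal E_\ell=\Theta_\ell^\top\mathcal E_{\ell+1}-\varphi\dot\Psi^\star_\ell,\qquad \mathcal E_L=0.\tag{3}$$

A change in $\Theta_j$ therefore reaches the update of a lower layer $\ell$ through $j-\ell$ filters, each with time constant $\varphi$. This suggests that the total effect of the lag is governed by the matrix $(|j-\ell|)_{0\le j,\ell<L}$. We denote its largest eigenvalue by $\rho_L$. Bounding the row sums gives $\rho_L\le L(L-1)/2$.

Given positive constants with

$$\|\Theta_\ell\|_2\le A_\ell,\qquad \|G\|_2\le B,\tag{4}$$

we measure the coupling between two layers by

$$\Gamma=B\max_{\ell<j}\prod_{i\notin\{\ell,j\}}A_i .$$

We say that a solution *converges exactly* if it exists for all time, $\Theta$ traces a path of finite length to a critical point of $F$, and $\mathcal E_\ell\to0$ for every $\ell$.

**Theorem 1 (Exact alignment at finite separation).** *Consider a linear network with $\lambda\ge0$.*

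*(a) A solution of Equation 1 that satisfies Equation 4 for all large times converges exactly if*

$$\varphi\,\Gamma\rho_L<2 .$$

*(b) Consider the parallel full-batch algorithm with $0<\eta_\Psi\le1$:*

$$\Psi_\ell^+=(1-\eta_\Psi)\Psi_\ell+\eta_\Psi\Theta_\ell^\top\Psi_{\ell+1},\qquad
\Theta_\ell^+=\Theta_\ell-\eta_\Theta\big(\Psi^+_{\ell+1}GP_\ell^\top+\lambda\nabla_{\Theta_\ell}\mathcal L_\perp\big).$$

*Let $\beta$ be a Lipschitz constant of $\nabla F$ on the set where $\|\Theta_\ell\|_2\le A_\ell$ for all $\ell$. Iterates that eventually satisfy Equation 4 converge exactly if*

$$\eta_\Theta\beta+\varphi\,\Gamma\rho_L<2 .$$

Appendix A.1 contains the proof. Bounded weights imply that $G$ is bounded, so Equation 4 follows from the hypotheses of the earlier theorem. Part (b) is the usual step-size condition for gradient descent, with one additional term for the feedback lag.

To evaluate the constant, we use the formula of Ruzieh & Powers (1990): $\rho_L=1/(\cosh\vartheta-1)$, where $\vartheta>0$ solves $\tanh(\vartheta/2)\tanh(L\vartheta/2)=1/L$. The number $z=L\vartheta/2$ satisfies $z\tanh z\ge1$, so $z>1.199$ and

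$$2/\rho_L\ge\vartheta^2>5.75/L^2 .\tag{5}$$

## 4 Results

We first remove the boundedness assumption in the linear regime. We then examine the sharpness of Theorem 1, and finally turn to nonlinear networks. All results in this section concern the flow in Equation 1.

### 4.1 Convergence without Boundedness Assumptions

Let $\Delta$ be the initial loss $\mathcal L(0)$ minus the least loss of any linear predictor, and set $B_0=\sqrt{2\|\Sigma\|_2\Delta}$. An exact initialization with $\Delta=0$ is stationary, so we take $\Delta>0$ in parts (b) and (c).

**Theorem 2 (Convergence from the initial conditions alone).** *Consider a linear network with $\lambda>0$.*

*(a) For every dataset and initialization there is $\varphi_0>0$ such that the solution converges exactly for all $\varphi\le\varphi_0$.*

*(b) For an exact initialization and $\lambda\ge B_0L/2$, one can take $\varphi_0=1/(B_0L^2)$.*

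*(c) For an exact initialization, equal widths $d_0=\dots=d_L$, invertible $\Sigma$, and $\lambda\ge16\Delta$, one can take $\varphi_0=1/(4B_0w^2L^{5/2})$. Here $w$ is the largest spectral norm of a linear predictor with loss at most $\mathcal L(0)$.*

The constants $\Delta$, $B_0$ and $w$ depend only on the data and on $W(0)$. Parts (b) and (c) thus require a separation polynomial in depth, although $\Gamma$ contains a product of $L-2$ norms. The proof is in Appendix A.2.

### 4.2 Sharpness of the Threshold

For networks with all widths equal to two, put $A=1+\frac1{4L}$. Let $\mathcal U$ be the open set of states in which all singular values of all $\Theta_\ell$ lie in $(1-\frac1{4L},A)$, $\det W>0$, and $\|\Psi_\ell\|_2<A^{L-\ell}$ for $\ell<L$. It contains every exact initialization with $\det W>0$.

**Theorem 3 (Necessity of the separation).** *Consider linear networks with all widths equal to two.*

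*(a) Let $L\ge2$, $\lambda>0$ and $\kappa>4\sin^2\frac{\pi}{2L}$. There are a dataset, a ratio $\varphi$, and a solution satisfying Equation 4 with $\varphi\Gamma<\kappa$, along which $\|\mathcal E_{L-1}\|_2$ is a positive constant.*

*(b) Let $L\ge3$ and $\lambda\ge2L$, and consider datasets with $\Sigma=qI$ and $y=\tau x_0$, where $q,\tau\in(0,1)$. If $\varphi\le1/L^2$, every solution starting in $\mathcal U$ converges exactly, for every such dataset. If $\varphi\ge125/L^2$, there is such a dataset for which $\max_\ell\|\mathcal E_\ell\|_2\not\to0$ from almost every initial state in $\mathcal U$.*

The best possible threshold on $\varphi\Gamma$ in Theorem 1(a) therefore lies between $2/\rho_L$ and $4\sin^2\frac\pi{2L}$. Both equal $2$ when $L=2$. By Equation 5, their ratio is below $\pi^2/5.75<1.72$ for every $L$.

In the solutions of part (a), constructed in Appendix A.3, the hidden representations rotate forever while the loss stays constant. Part (b) shows that failure at the scale $L^{-2}$ is not confined to exceptional initial states.

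### 4.3 The Nonlinear Regime

With nonlinear activations, DFP need not descend $F$ even when $\mathcal E=0$, so boundedness requires a different argument.

**Theorem 4 (Nonlinear tracking).** *Let $\lambda>0$.*

*(a) Suppose that $\sigma$ and $\sigma'$ are bounded, or that $\sigma(u)=\max(u,\alpha u)$ with $0\le\alpha\le1$ and $L\le5$. For every dataset and initialization there are $K,\varphi_0>0$ such that every solution with $\varphi\le\varphi_0$ satisfies*

$$\|\Theta_\ell(t)\|_2\le K,\qquad \|\mathcal E_\ell(t)\|_2\le K\big(\varphi+e^{-t/(2\varphi)}\big)\qquad\text{for all }t,\ell .$$

*In the first case no restriction on $\varphi$ is needed.*

*(b) For ReLU and every $L\ge6$, there are a width-one network, a single training example, and an exact initialization such that $\mathcal E_1$ is unbounded on the maximal interval of existence, for every $\varphi>0$.*

*(c) Take leaky ReLU with $0<\alpha<1$, depth three, and all widths three. For every $\varphi\in(0,1]$ there are a dataset and a solution, both bounded independently of $\varphi$, with $\|\mathcal E_2(t)\|_2=\varphi\lambda/\sqrt{1+\varphi^2\lambda^2}$ for all $t$.*

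Part (a) gives $\lim_{\varphi\to0}\limsup_{t\to\infty}\|\mathcal E_\ell\|_2=0$ with no assumption on the trajectory. By part (b), five is exactly the largest depth at which this holds for all ReLU networks. Part (c) shows that Theorem 1 does not extend to all nonlinear networks, and that the order $\varphi$ is optimal in the worst case over bounded data. The proofs are in Appendix A.4.

## 5 Discussion and Future Work

The threshold in Theorem 1 depends on the residual $G$. In the examples of Theorem 3, the orthogonality loss keeps this residual away from zero by opposing a contracting target. The loss that keeps the weights bounded can thus also sustain their rotation.

Several questions remain open. For $L\ge3$ we determine the threshold only within a factor $1.72$. We do not show that the depth exponents in Theorem 2(b) and (c) are optimal for exact initializations, which form a null subset of $\mathcal U$. We also leave open boundedness for strictly leaky ReLU beyond depth five. Biases, minibatches and adaptive optimizers are outside our analysis, as are convolutional layers, which the earlier theorem includes.

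## 6 Conclusion

In the linear regime, full-batch continuous-time DFP with its orthogonality loss converges exactly at a finite timescale separation, with no boundedness assumption. On bounded trajectories, the worst-case threshold on $\varphi\Gamma$ has order $L^{-2}$. In the nonlinear regime, approximate tracking at small $\varphi$ needs no boundedness assumption for activations such as tanh. For ReLU, the same holds up to depth five and fails in general beyond it.

## A Appendix

Throughout, $K$ denotes a finite constant that is independent of time and may change between lines. Differential inequalities hold almost everywhere.

### A.1 Convergence at Finite Separation

We first recall the known tracking estimate. We then construct a decreasing energy and use it to prove Theorem 1.

**Lemma 1** (after Casnici et al., 2026)**.** *Let $\sigma,\sigma'$ be locally bounded, and suppose that $\|\Theta_\ell\|_2\le A$ for all $\ell$ on $[0,T)$. Then $\|\Psi_\ell\|_F,\|\dot\Theta_\ell\|_F\le K$ and $\|\mathcal E_\ell(t)\|_F\le K(\varphi+e^{-t/(2\varphi)})$ there, with $K$ independent of $\varphi$ and $T$.*

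*Proof.* By variation of constants, $\Psi_\ell(t)$ is a convex combination of $\Psi_\ell(0)$ and past values of $\Theta_\ell^\top\Psi_{\ell+1}$. Downward induction bounds $\Psi$, and hence $\dot\Theta$ and $\dot\Psi^\star$. The last bound follows from Equation 3 by another downward induction, because

$$\varphi^{-1}\int_0^te^{-(t-s)/\varphi}e^{-s/(2\varphi)}\,ds\le2e^{-t/(2\varphi)}.\qquad\square$$

The same convex combination shows that the bounds $\|\Psi_\ell\|_2\le A^{L-\ell}$, or their strict versions, persist while all $\|\Theta_\ell\|_2\le A$.

**Scalar majorants.** Assume the linear regime, and suppose that Equation 4 holds on an interval starting at time $0$. Put $v_j=\|\dot\Theta_j\|_F$. For $1\le k\le j<L$, define

$$\varphi\dot z_{j,k}=z_{j,k-1}-z_{j,k},\qquad z_{j,0}=v_j,\qquad z_{j,k}(0)=z^0\ge0 .$$

With $\pi_{\ell,j}=\prod_{i\ge\ell,\,i\ne j}A_i$, set

$$e_\ell=\varphi\sum_{j\ge\ell}\pi_{\ell,j}\sum_{k=1}^{j-\ell+1}z_{j,k},\qquad e_L=0 .$$

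Choose $z^0$ so that $e_\ell(0)\ge\|\mathcal E_\ell(0)\|_F$ for all $\ell$, taking $z^0=0$ if $\mathcal E(0)=0$. Differentiation gives

$$\varphi\dot e_\ell+e_\ell=A_\ell e_{\ell+1}+\varphi\sum_{j\ge\ell}\pi_{\ell,j}v_j .\tag{6}$$

The product rule gives $\|\dot\Psi^\star_\ell\|_F\le\sum_{j\ge\ell}\pi_{\ell,j}v_j$. Comparing Equations 3 and 6 by downward induction, we obtain $\|\mathcal E_\ell\|_F\le e_\ell$. Consequently,

$$\|\xi_\ell\|_F\le\varphi\Gamma\sum_{j>\ell}\sum_{k=1}^{j-\ell}z_{j,k}.\tag{7}$$

**Energy inequality.** Let $Z_{j,k}=\varphi\sum_{i=1}^kz_{j,i}^2$. Since $\varphi\frac d{dt}z_{j,i}^2\le z_{j,i-1}^2-z_{j,i}^2$, the sum telescopes:

$$\dot Z_{j,k}\le v_j^2-z_{j,k}^2 .\tag{8}$$

Let $c$ be a positive Perron eigenvector, so that $\sum_j|j-\ell|c_j=\rho_Lc_\ell$. Define

$$V=F+\frac{\varphi\Gamma}2\sum_{\ell<j}\frac{c_\ell}{c_j}\sum_{k=1}^{j-\ell}Z_{j,k},\qquad \gamma=1-\frac{\varphi\Gamma\rho_L}2 .$$

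**Lemma 2.** *While Equation 4 holds, $\dot V\le-\gamma\|v\|^2$. In particular, if $\mathcal E(0)=0$, then $F(t)+\gamma\int_0^t\|v\|^2\le F(0)$.*

*Proof.* Equations 2 and 7 and Young's inequality give

$$\dot F\le-\|v\|^2+\sum_\ell v_\ell\|\xi_\ell\|_F
\le-\|v\|^2+\frac{\varphi\Gamma}2\sum_{\ell<j}\sum_{k=1}^{j-\ell}\Big(\frac{c_j}{c_\ell}v_\ell^2+\frac{c_\ell}{c_j}z_{j,k}^2\Big).$$

By Equation 8, the terms $z_{j,k}^2$ cancel in $\dot V$, leaving

$$\dot V\le-\|v\|^2+\frac{\varphi\Gamma}2\sum_\ell\frac{v_\ell^2}{c_\ell}\sum_j|j-\ell|c_j=-\gamma\|v\|^2 .$$

Finally, $V\ge F$, with equality at time $0$ when $z^0=0$. $\square$

**Proof of Theorem 1(a).** Shift time so that Equation 4 holds for $t\ge0$. Let $z$ collect the $z_{j,k}$ with $k\ge1$, and put

$$\varepsilon=\frac{\gamma}{L+1},\qquad \hat V=V+\varepsilon\sum_{j,k}Z_{j,k},\qquad g=(\|v\|^2+\|z\|^2)^{1/2}.$$

The function $g$ is bounded by Lemma 1. Lemma 2 and Equations 2, 7 and 8 give

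$$\dot{\hat V}\le-\varepsilon g^2,\qquad \|\nabla F\|\le Kg,\qquad 0\le\hat V-F\le Kg^2 .\tag{9}$$

Thus $\hat V$ decreases to some $V_\infty\ge0$, and $\int g^2<\infty$. Choose $t_n\to\infty$ with $g(t_n)\to0$ and $\Theta(t_n)\to\Theta^\infty$. By Equation 9, $\Theta^\infty$ is critical and $F(\Theta^\infty)=V_\infty$.

Since $F$ is real analytic, the Łojasiewicz inequality provides $\nu\in[\frac12,1)$ and a ball around $\Theta^\infty$ on which $|F-V_\infty|^\nu\le K\|\nabla F\|$ (see Absil et al., 2005). Put $H=\hat V-V_\infty$. While $\Theta$ lies in this ball,

$$H^\nu\le K(g+g^{2\nu})\le Kg .$$

If $H$ reaches zero, then $g$ vanishes from that time on and $\Theta$ is stationary. Otherwise, inside the ball,

$$-\frac d{dt}H^{1-\nu}\ge(1-\nu)\varepsilon H^{-\nu}g^2\ge g/K .\tag{10}$$

The length travelled after $t_n$ and before leaving the ball is then at most $KH(t_n)^{1-\nu}$, which tends to zero. For large $n$ the trajectory therefore never leaves the ball. It has finite length and converges to $\Theta^\infty$.

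By downward induction, each $\Psi_\ell$ is a stable linear filter with a convergent input. Hence $\Psi_\ell\to\Psi^\star_\ell(\Theta^\infty)$ and $\mathcal E_\ell\to0$. $\square$

**Proof of Theorem 1(b).** Read $\dot X$ as $(X^+-X)/\eta_\Theta$ in the definitions above. Then $z^+_{j,k}=(1-\eta_\Psi)z_{j,k}+\eta_\Psi z_{j,k-1}$, and Equation 6 still holds. The variables $\Psi$, $v$ and $z$ are bounded as before.

The forward update now uses the error

$$\tilde{\mathcal E}_\ell=\Psi_\ell^+-\Psi_\ell^\star=(1-\eta_\Psi)\mathcal E_\ell+\eta_\Psi\Theta_\ell^\top\mathcal E_{\ell+1}.$$

Changing one factor at a time gives $\|(\Psi^\star_\ell)^+-\Psi_\ell^\star\|_F\le\eta_\Theta\sum_{j\ge\ell}\pi_{\ell,j}v_j$. Induction over the steps, using Equation 6, then bounds both $\|\mathcal E_\ell^+\|_F$ and $\|\tilde{\mathcal E}_\ell\|_F$ by $e_\ell^+$. Thus Equation 7 holds with $z^+$ in place of $z$.

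Equation 8 holds by convexity of the square. Since $\eta_\Theta\le\varphi$, the quantity $\tilde Z_{j,k}=Z_{j,k}-\eta_\Theta z_{j,k}^2$ is nonnegative, and

$$\dot{\tilde Z}_{j,k}\le v_j^2-(z_{j,k}^+)^2 .$$

Use $\tilde Z$ in place of $Z$ in $V$, and keep $Z$ in the additional term of $\hat V$. The descent lemma adds $\frac12\eta_\Theta\beta\|v\|^2$ to the bound on $\dot F$. Lemma 2 and Equation 9 therefore hold with $\gamma=1-(\eta_\Theta\beta+\varphi\Gamma\rho_L)/2$. Equation 10 follows from concavity of $H\mapsto H^{1-\nu}$. The rest of the proof applies with sums in place of integrals. $\square$

### A.2 Boundedness in the Linear Regime

In each part of Theorem 2, we show that the solution cannot leave a region on which Theorem 1 applies.

**Proof of Theorem 2(a).** Since $\lambda>0$, the set $\{F\le F(0)+1\}$ is compact. Fix constants $A_\ell\ge1$ and $B$ for which Equation 4 holds on it. Let $T$ be the first time at which $F=F(0)+1$. The constants below do not depend on $\varphi$.

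Lemma 1 gives $F(t)\le F(0)+Kt$ before $T$, so $T>\sqrt\varphi$ for small $\varphi$. It also gives $\|\mathcal E_\ell(\sqrt\varphi)\|_F\le K\varphi$. We can thus start the majorants at time $\sqrt\varphi$ with $z^0\le K$. For small $\varphi$ we have $\gamma>0$, and Lemma 2 yields

$$F(t)\le V(\sqrt\varphi)\le F(0)+K\sqrt\varphi+K\varphi^2\le F(0)+\tfrac12,\qquad \sqrt\varphi\le t<T .$$

Hence $T=\infty$, and Theorem 1 applies. $\square$

**Two preliminary estimates.** An exact initialization minimizes $\mathcal L_\perp$, so $F\le F(0)$ implies $\mathcal L\le\mathcal L(0)$. If $W_*$ is a least-squares predictor, then $G=(W-W_*)\Sigma$, and the excess loss is $\frac12\|(W-W_*)\Sigma^{1/2}\|_F^2$. For an exact initialization we therefore have

$$F\le F(0)\quad\Longrightarrow\quad\|G\|_2\le B_0 .\tag{11}$$

Next, suppose that at some time $\Theta_\ell$ has a singular value $a>0$ with unit right singular vector $u$. Holding $u$ fixed, at that time

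$$\Big|\frac d{dt}\|\Theta_\ell u\|-4\lambda a(1-a^2)\Big|\le\|\Psi_{\ell+1}GP_\ell^\top\|_2 .\tag{12}$$

**Proof of Theorem 2(b).** Put $A=1+1/L$. Suppose there is a first time $T$ at which $\|G\|_2=4B_0/3$ or some $\|\Theta_\ell\|_2=A$. Up to $T$ we have $\Gamma\le4eB_0/3$, so $\varphi\Gamma\rho_L\le2e/3<2$. Lemma 2 and Equation 11 give $\|G\|_2\le B_0$ on $[0,T]$.

Some $\|\Theta_\ell u\|$ must therefore reach $A$ from below at $T$. By Equation 12, its derivative there is at most

$$B_0A^{L-1}-4\lambda A(A^2-1)\le eB_0-8\lambda/L<0,$$

a contradiction. Theorem 1 now applies. $\square$

**Imbalance between adjacent layers.** Define

$$S_\ell=\Theta_\ell^\top\Theta_\ell,\qquad\tilde S_\ell=\Theta_\ell\Theta_\ell^\top,\qquad D_\ell=S_\ell-\tilde S_{\ell-1},\qquad R_\ell=\Theta_\ell^\top\Psi_{\ell+1}-\Psi_\ell,$$

with $R_L=0$. Differentiating along Equation 1 gives

$$\varphi\dot R_\ell+R_\ell=\Theta_\ell^\top R_{\ell+1}+\varphi\dot\Theta_\ell^\top\Psi_{\ell+1},\tag{13}$$

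$$\dot D_\ell=-R_\ell GP_\ell^\top-P_\ell G^\top R_\ell^\top-8\lambda\big(S_\ell D_\ell+D_\ell\tilde S_{\ell-1}-D_\ell\big).\tag{14}$$

**Proof of Theorem 2(c).** Since $W(0)$ is orthogonal, $w\ge1$. Put $M=2w$ and $A=M^{1/L}$. Suppose there is a first time $T$ at which $\|G\|_2=2B_0$ or some $\|\Theta_\ell\|_2=A$.

On $[0,T]$ we have $\Gamma\le4B_0w$, so $\gamma\ge\frac12$. Since $\mathcal L_\perp(0)=0$, Lemma 2 gives

$$\|G\|_2\le B_0,\qquad\|W\|_2\le w,\qquad\int_0^T\|v\|^2\le2\Delta,\qquad\mathcal L_\perp\le\Delta/\lambda\le\tfrac1{16}.$$

In particular, $S_\ell,\tilde S_\ell\succeq\frac34I$.

We have $R_\ell(0)=0$, and convolution with $\varphi^{-1}e^{-t/\varphi}$ does not increase the $L^2(0,T)$ norm. Iterating Equation 13 yields

$$\|R_\ell\|_{L^2}\le\varphi M\sum_j\|v_j\|_{L^2}\le\varphi M\sqrt{2L\Delta}.$$

Taking the inner product of Equation 14 with $D_\ell$ gives

$$\frac d{dt}\|D_\ell\|_F\le-4\lambda\|D_\ell\|_F+2B_0M\|R_\ell\|_F .$$

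Since $D_\ell(0)=0$, the Cauchy–Schwarz inequality implies

$$\|D_\ell\|_F\le\frac{2B_0M}{\sqrt{8\lambda}}\|R_\ell\|_{L^2}\le\varphi B_0M^2\sqrt{L\Delta/\lambda}\le\varepsilon:=\frac1{4L^2}.$$

We conclude with the balancedness argument of Arora et al. (2019). We have $\|S_\ell^k-\tilde S_{\ell-1}^k\|_2\le kA^{2k-2}\varepsilon$ and $\Theta_{\ell-1}^\top\tilde S_{\ell-1}^k\Theta_{\ell-1}=S_{\ell-1}^{k+1}$. Making these replacements in $W^\top W$ for $k=1,\dots,L-1$ gives

$$\|W^\top W-S_0^L\|_2\le\tfrac12L^2M^2\varepsilon .$$

Moreover, $\|S_\ell\|_2\le\|S_0\|_2+L\varepsilon$, so $\|S_\ell\|_2^L\le\|S_0\|_2^L+L^2M^2\varepsilon$. Therefore

$$\|\Theta_\ell\|_2^{2L}\le w^2+\tfrac32L^2M^2\varepsilon=\tfrac58M^2<A^{2L}.$$

Neither stopping condition can hold at $T$. Thus no such time exists, and Theorem 1 applies. $\square$

### A.3 Failure above the Threshold

**Complex formulation.** Identify scaled planar rotations with complex numbers, so that transposition becomes conjugation. These matrices form an invariant subspace when $\Sigma=qI$ and $y=Yx_0$ with $Y\in\mathbb C$. Put $h_\ell=\Psi_\ell/\Psi_\ell^\star$, so that $h_L=1$, and put $\mu=-G\overline W$. For nonzero weights, Equation 1 becomes

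$$\overline\Theta_\ell\dot\Theta_\ell+4\lambda|\Theta_\ell|^2(|\Theta_\ell|^2-1)=\mu h_{\ell+1},\qquad
\varphi\Big(\dot h_\ell+h_\ell\frac{\dot\Psi_\ell^\star}{\Psi_\ell^\star}\Big)=h_{\ell+1}-h_\ell .\tag{15}$$

Consider $\Theta_\ell=a_\ell e^{i\omega_\ell t}$ with $a_\ell>0$ and constant $h_\ell$. If $\sum_\ell\omega_\ell=0$, then $W$ and $\mu$ are constant, and Equation 15 reduces to

$$4\lambda a_\ell^2(a_\ell^2-1)+i\omega_\ell a_\ell^2=\mu h_{\ell+1},\qquad
h_\ell=\frac{h_{\ell+1}}{1-i\varphi\sum_{j\ge\ell}\omega_j}.\tag{16}$$

Both parts of Theorem 3 use the recurrence

$$u_{L-1}=1,\qquad u_{\ell-1}=u_\ell-\varphi m\sum_{j\ge\ell}u_j,\qquad\varphi m=2-2\cos\vartheta,\quad0<\vartheta<\pi .\tag{17}$$

Its partial sums $U_n=\sum_{j\ge L-n}u_j$ satisfy $U_0=0$, $U_1=1$ and $U_{n+1}=2\cos\vartheta\,U_n-U_{n-1}$. Hence

$$\sum_\ell u_\ell=\frac{\sin L\vartheta}{\sin\vartheta}.\tag{18}$$

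**Proof of Theorem 3(a).** Put $a^2=\frac34$, $m=4\lambda(1-a^2)$ and $\mu=-ma^2+i\varepsilon$. Solve Equation 16 successively for $\ell=L-1,\dots,0$, taking the root $a_\ell^2>\frac12$. At $\varepsilon=0$ the solution is $a_\ell=a$, $\omega_\ell=0$, $h_\ell=1$. For $\varphi$ in a compact interval and small $\varepsilon$, the solution exists and depends smoothly on $(\varphi,\varepsilon)$.

Differentiating at $\varepsilon=0$ gives

$$a^2\partial_\varepsilon\omega_\ell=1-ma^2\operatorname{Im}\partial_\varepsilon h_{\ell+1},\qquad
\partial_\varepsilon h_\ell=\partial_\varepsilon h_{\ell+1}+i\varphi\sum_{j\ge\ell}\partial_\varepsilon\omega_j .$$

Thus $u_\ell=a^2\partial_\varepsilon\omega_\ell$ satisfies Equation 17. By Equation 18, $\sum_\ell u_\ell$ changes sign at $\varphi m=4\sin^2\frac\pi{2L}$.

Choose $\varphi_1<\varphi_2$ close to this value of $\varphi$ and on opposite sides of it, with $\varphi_2m<\kappa$. For small $\varepsilon>0$, the sum $\sum_\ell\omega_\ell$ has opposite signs at $\varphi_1$ and $\varphi_2$. It therefore vanishes at some intermediate $\varphi$. For this $\varphi$, set $W=\prod_\ell a_\ell$, $\Sigma=I$ and $Y=W+\mu/W$. Then $-G\overline W=\mu$, so we have a solution of Equation 1.

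Take $A_\ell=a_\ell$ and $B=|\mu|/W$. As $\varepsilon\to0$, we have $\Gamma\to m$, so $\varphi\Gamma<\kappa$ for small $\varepsilon$. Finally, $\omega_{L-1}=\varepsilon/a_{L-1}^2\neq0$. Hence $\|\mathcal E_{L-1}\|_2=a_{L-1}|h_{L-1}-1|$ is a positive constant. $\square$

We now prove Theorem 3(b) in five steps.

**Invariance of $\mathcal U$.** On the closure of $\mathcal U$, the singular values of $W$ lie in $[\frac34,1.29]$. Both $\Gamma$ and the right side of Equation 12 are at most $1.29\cdot2.29<3$. At $a=1\pm\frac1{4L}$, the term $4\lambda a(1-a^2)$ points toward $1$ and has magnitude

$$\frac\lambda La(1+a)\ge2\cdot\frac{11}{12}\cdot\frac{23}{12}>3 .$$

No singular value can therefore reach either endpoint. The sign of $\det W$ and the bounds on $\Psi$ persist as well, so $\mathcal U$ is forward invariant. If $\varphi\le1/L^2$, then $\varphi\Gamma\rho_L<\frac32$, and Theorem 1 gives the first assertion.

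**Choice of the data.** Now let $\varphi\ge125/L^2$, and set

$$\vartheta_+=\frac{3\pi}{2L},\qquad\vartheta_-=\frac{5\pi}{2L},\qquad m_\pm=\frac{2-2\cos\vartheta_\pm}\varphi,\qquad a_\pm^2=1-\frac{m_\pm}{4\lambda}.$$

Then $0<m_+<m_-<\frac12$ and $1>a_+^2>a_-^2>1-\frac1{16L}$. Define $q$ and $\tau$ by the two equations

$$q\,(a_\pm^L\mp\tau)=m_\pm a_\pm^{2-L}.\tag{19}$$

Adding them gives $0<q\le m_-a_-^{-2L}\le\frac8{15}$. The equation with the upper signs gives $\tau<1$. Subtracting them gives $2\tau>a_+^L-a_-^L>0$. The dataset is thus admissible.

**Possible limits.** Equation 1 and $\mathcal U$ are invariant under the hidden changes of basis

$$(\Theta_\ell,\Psi_\ell)\mapsto(Q_{\ell+1}\Theta_\ell Q_\ell^\top,\;Q_\ell\Psi_\ell),\qquad Q_\ell\in O(2),\quad Q_0=Q_L=I .$$

Let $\mathcal O_\pm\subset\mathcal U$ be the orbit of the state with $\Theta_0=\pm a_\pm I$, $\Theta_\ell=a_\pm I$ for $\ell\ge1$, and $\Psi=\Psi^\star$. By Equation 19, both orbits consist of equilibria. We claim that any solution in $\mathcal U$ with $\mathcal E\to0$ approaches one of them.

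Its $\omega$-limit set is compact, connected and invariant, and $\Psi=\Psi^\star$ on it. Along a trajectory in this set, $\dot\Psi=0$. Hence $\Theta_\ell^\top=\Psi_\ell\Psi_{\ell+1}^{-1}$ is constant for $\ell\ge1$. Multiplying $\dot\Theta_{L-1}=0$ on the right by $\Theta_{L-1}^\top$ gives

$$q(W-\tau I)W^\top=4\lambda(\tilde S_{L-1}-\tilde S_{L-1}^2).\tag{20}$$

Thus $W$ is symmetric. It is definite because $\det W>0$, and $W-\frac\tau2I$ is definite because the singular values of $W$ are at least $\frac34$. Equation 20 fixes $(W-\frac\tau2I)^2$, so by continuity $W$ is constant. Hence $\Theta_0$ is constant too, and the trajectory is an equilibrium.

At an equilibrium $R_\ell=0$. Since $S_\ell,\tilde S_\ell\succ\frac12I$, the inner product of Equation 14 with $D_\ell$ forces $D_\ell=0$. It follows that $WW^\top=\tilde S_{L-1}^L$, so $W=\pm\tilde S_{L-1}^{L/2}$. By Equation 20, each singular value $a$ of $\Theta_{L-1}$ solves

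$$qa^{L-2}(a^L\mp\tau)=4\lambda(1-a^2).$$

For $a^L\ge\frac34$ the left side increases and the right side decreases, so $a=a_\pm$. As $D_\ell=0$, every layer is $a_\pm$ times an orthogonal matrix, and $W=\pm a_\pm^LI$. The equilibrium therefore lies in $\mathcal O_\pm$. Connectedness proves the claim.

**Instability of both orbits.** Fix a sign and drop it from $a_\pm,m_\pm,\vartheta_\pm$. The complex system commutes with conjugation, so imaginary perturbations of a real equilibrium are invariant under its linearization. Multiply each $\Theta_\ell$ by $1+i\theta_\ell$, and put $h_\ell=1+i\psi_\ell$ with $\psi_L=0$. To first order,

$$\mu=-a^2\Big(m+ib\sum_j\theta_j\Big),\qquad b=\pm q\tau a^{L-2}.$$

Equation 15 linearizes to

$$\dot\theta_\ell=-m\psi_{\ell+1}-b\sum_j\theta_j,\qquad
\varphi\dot\psi_\ell+\psi_\ell=\psi_{\ell+1}+\varphi\sum_{j\ge\ell}\dot\theta_j .$$

For $s\ge0$, define $u_\ell(s)$ and $\psi_\ell(s)$ by downward recursion:

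$$u_\ell=1-m\psi_{\ell+1},\qquad(1+\varphi s)\psi_\ell=\psi_{\ell+1}+\varphi\sum_{j\ge\ell}u_j .$$

Any positive zero of $\chi(s)=s+b\sum_\ell u_\ell(s)$ is an eigenvalue, with eigenvector $(\theta,\psi)=(u/s,\psi)$. As $s\to\infty$, we have $u_\ell\to1$ and $\chi\to\infty$. At $s=0$, the $u_\ell$ satisfy Equation 17, so

$$\chi(0)=b\,\frac{\sin L\vartheta}{\sin\vartheta}.$$

This is negative for both signs, since $\sin L\vartheta_\pm=\mp1$. Both orbits therefore have a positive eigenvalue.

**The exceptional set is null.** By polar decomposition, each state in $\mathcal U$ has a unique hidden change of basis that makes $\Psi_1^\star,\dots,\Psi_{L-1}^\star$ symmetric positive definite, and this change of basis depends smoothly on the state. Thus $\mathcal U$ is diffeomorphic to the product of $O(2)^{L-1}$ and a quotient manifold, to which the flow descends.

The orbits $\mathcal O_\pm$ become two equilibria of the quotient. Their positive eigenvalues survive, because directions tangent to the orbits lie in the kernel of the linearization.

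We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a fixed point of a smooth local diffeomorphism has an eigenvalue of modulus greater than one, then all points whose forward iterates stay sufficiently close to it lie in a $C^1$ submanifold of positive codimension. A trajectory converging to either equilibrium thus starts in one of countably many preimages of such a submanifold under iterates of the time-one map. These preimages are null, and so are their lifts to $\mathcal U$. This proves Theorem 3(b). $\square$

### A.4 Nonlinear Networks

For Theorem 4(a), Lemma 1 reduces the task to bounding the weights uniformly in time and in $\varphi$. All constants in that proof are independent of $\varphi$. Put $n_\ell=\|\Theta_\ell\|_F^2$ and $r^2=\mathbb E\|\delta\|^2$. Since $\|\Theta_\ell^\top\Theta_\ell\|_F^2\ge n_\ell^2/d_\ell$, the orthogonality term contributes at most $K-cn_\ell^2$ to $\dot n_\ell$, for some $c>0$.

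**Boundedness at $\ell=L-1$.** The inequality $-2\langle\delta,x_L\rangle\le\|y\|^2-\|\delta\|^2$ gives

$$\dot n_{L-1}\le K-r^2-cn_{L-1}^2 .$$

Hence $\Theta_{L-1}$ and $\Psi_{L-1}$ are bounded, and for some $K_0$,

$$\int_s^tr^2\le K_0(1+t-s).\tag{21}$$

If $\sigma$ and $\sigma'$ are bounded, then $\delta$ is bounded as well. A bound on $\Psi_{\ell+1}$ then gives $\dot n_\ell\le K+K\sqrt{n_\ell}-cn_\ell^2$, which bounds $\Theta_\ell$ and hence $\Psi_\ell$. Downward induction proves this case for every $\varphi$.

**Boundedness at $\ell=L-2$.** For (leaky) ReLU, $u\sigma'(u)=\sigma(u)$, so

$$\dot n_\ell\le-2\,\mathbb E\langle x_{\ell+1},\Psi_{\ell+1}\delta\rangle+K-cn_\ell^2 .\tag{22}$$

Abbreviate $\Theta=\Theta_{L-1}$ and $\Psi=\Psi_{L-1}$. The update of the output layer gives

$$-\mathbb E\langle x_{L-1},\Psi\delta\rangle=\big\langle\Psi^\top,\dot\Theta+4\lambda\Theta(\Theta^\top\Theta-I)\big\rangle\le\langle\Psi^\top,\dot\Theta\rangle+K .$$

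The function $J=2\langle\Psi^\top,\Theta\rangle-\|\Psi\|_F^2$ is bounded. Since $\varphi\dot\Psi=\Theta^\top-\Psi$, it satisfies

$$\dot J=2\langle\Psi^\top,\dot\Theta\rangle+2\varphi\|\dot\Psi\|_F^2 .$$

Consequently, $\frac d{dt}(n_{L-2}-J)\le K-cn_{L-2}^2$. This derivative is negative whenever $n_{L-2}-J$ is large. Hence $\Theta_{L-2}$ is bounded, and so is $\Psi_{L-2}$ when $L\ge3$.

**Boundedness of the remaining layers.** For $L\le5$, at most three layers remain. Put

$$n=1+\sum_{\ell\le L-3}n_\ell,\qquad p_1=\|\Psi_{L-3}\|_F,\qquad p_2=\|\Psi_{L-4}\|_F,\qquad N=p_1^4+p_2^2,$$

where feedback matrices with index below one are read as zero. Since $\|x_\ell\|\le Kn^{\ell/2}$ for $\ell\le L-2$, Equation 22 gives, after decreasing $c$,

$$\dot n\le Kr\big(n^{3/2}+np_1+n^{1/2}p_2\big)+K-cn^2
\le K_\varepsilon r^2n+\varepsilon(n^2+N)+K-cn^2$$

for any $\varepsilon>0$. The feedback rule gives $\varphi\dot p_1\le-p_1+K\sqrt n$ and $\varphi\dot p_2\le-p_2+\sqrt n\,p_1$. By Young's inequality,

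$$\varphi\frac d{dt}p_1^4\le-2p_1^4+Kn^2,\qquad\varphi\frac d{dt}p_2^2\le-p_2^2+p_1^4+n^2 .$$

Thus $\varphi\dot N\le-N+K_1n^2$ for some $K_1$. Choose $\varepsilon=c/(2+4K_1)$ and put $U=n+2\varepsilon\varphi N$. Then

$$\dot U\le K_\varepsilon r^2U-\tfrac c2n^2-\varepsilon N+K .$$

Let $\Lambda=K_\varepsilon K_0+1$ and $\varphi_0=1/(2\Lambda)$. Since $\frac c2n^2\ge\Lambda n-K$, for $\varphi\le\varphi_0$ we obtain

$$\dot U\le(K_\varepsilon r^2-\Lambda)U+K .$$

By Equation 21, $\exp\int_s^t(K_\varepsilon r^2-\Lambda)\le e^{K_\varepsilon K_0}e^{-(t-s)}$. Grönwall's inequality now bounds $U$ uniformly. This proves Theorem 4(a). $\square$

**Proof of Theorem 4(b).** Take $x_0=1$ and $y>4\lambda$, and put $k=L-2\ge4$. Initialize $\Theta_0=\dots=\Theta_{k-1}=1$, $\Theta_k=\Theta_{k+1}=-1$, and $\Psi=\Psi^\star$.

While the first $k$ weights are positive, the last hidden unit is inactive. The top two weights then stay fixed, $\Psi_k=1$, and $\delta=-y$. The remaining variables start at $1$ and obey

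$$\dot\Theta_\ell=y\Psi_{\ell+1}\prod_{i<\ell}\Theta_i-4\lambda\Theta_\ell(\Theta_\ell^2-1),\qquad
\varphi\dot\Psi_\ell=\Theta_\ell\Psi_{\ell+1}-\Psi_\ell .$$

On the positive orthant, the Jacobian of this system has nonnegative off-diagonal entries. The velocity solves the associated linear equation and is initially nonnegative. All these variables are therefore nondecreasing, and the reduced system remains valid throughout the interval of existence.

Choose $\nu\in(0,4\lambda]$ so small that $b=(1+\varphi\nu k)^{-1}$ satisfies $yb^k\ge4\lambda$. The functions $\underline\Theta_\ell=e^{\nu t}$ and $\underline\Psi_\ell=(be^{\nu t})^{k-\ell}$ form a subsolution, because

$$\nu e^{\nu t}\le yb^ke^{(k-1)\nu t}-4\lambda e^{3\nu t}+4\lambda e^{\nu t},\qquad\big(1+\varphi\nu(k-\ell)\big)b\le1 .$$

For systems with this sign pattern, a subsolution starting below a solution stays below it (Kamke's comparison theorem; Smith, 1995). Hence $\Theta_\ell(t)\ge e^{\nu t}$ for $\ell<k$.

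Suppose that $\mathcal E_1$ were bounded. Monotonicity gives $\Psi_\ell\le\Theta_\ell\Psi_{\ell+1}\le\Psi^\star_\ell$, so $0\le\varphi\dot\Psi_1\le|\mathcal E_1|$. Then $\Psi_1$ and $\Psi_1^\star=\Theta_1\cdots\Theta_{k-1}$ grow at most linearly. Since all factors are at least $1$, the same holds for $\Theta_1,\dots,\Theta_{k-1}$ and for every $\Psi_\ell$. Also $\dot\Theta_0\le y\Psi_1$, so the solution exists for all time. The linear bound on $\Theta_1$ now contradicts $\Theta_1\ge e^{\nu t}$. $\square$

**Proof of Theorem 4(c).** Write $\mathbb R^3=\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, where $\mathbf 1=(1,1,1)$, and identify $\mathbf 1^\perp$ isometrically with $\mathbb C$. All weights will fix $\mathbf 1$ and act on $\mathbf 1^\perp$ as complex numbers of modulus at most one.

Use the eight inputs $\pm2\cdot\mathbf 1+\zeta$, with $\zeta\in\{1,i,-1,-i\}$. Every hidden pre-activation is positive for the four inputs with the upper sign, and negative for the other four.

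If $W$ is constant, so are the outputs. For any $g_\pm\in\mathbb C$ we can then choose targets for which the errors in the two groups are $4g_\pm\zeta$. Averaging over the inputs, the data term at layer $\ell$ is $\Psi_{\ell+1}G_\ell P_\ell^\top$. Here $G_\ell$ annihilates $\mathbf 1$ and acts on the plane as

$$G_0=g_++\alpha g_-,\qquad G_1=G_2=g_++\alpha^2g_- .$$

Since $\alpha\ne\alpha^2$, the values of $G_0$ and $G_1=G_2$ can be prescribed freely. It therefore suffices to solve Equation 16 with $\mu$ replaced at layer $\ell$ by $\mu_\ell=-G_\ell\overline W$, subject to $\mu_1=\mu_2$, $\sum_\ell\omega_\ell=0$ and $a_\ell\le1$.

Take $\mu_1=\mu_2=i\lambda$. At the output layer, $a_2=1$, $\omega_2=\lambda$ and $h_2=(1-i\varphi\lambda)^{-1}$. At the middle layer,

$$\operatorname{Re}(\mu_1h_2)=-\frac{\varphi\lambda^2}{1+\varphi^2\lambda^2}\in[-\lambda/2,0].$$

Equation 16 thus has a solution with $a_1^2\in(\frac12,1]$ and $|\omega_1|\le2\lambda$. Finally, set $a_0=1$, $\omega_0=-\omega_1-\omega_2$ and $\mu_0=i\omega_0/h_1$.

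All these quantities, and hence the targets, are bounded uniformly for $\varphi\in(0,1]$. The resulting solution satisfies

$$\|\mathcal E_2(t)\|_2=|h_2-1|=\frac{\varphi\lambda}{\sqrt{1+\varphi^2\lambda^2}}\qquad\text{for all }t.\qquad\square$$
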